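\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}

\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}{\beta^*}
\newcommand{\bgd}{\beta_{\mathrm{GD}}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Annealed Gradient Descent Can Provably Dominate SGD\\ in Gaussian Regression, but Needs $\Theta(n)$ Learning Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On some linear regression problems, one-pass SGD generalizes polynomially better than full-batch gradient descent with small steps \citep{wu2026}. We determine whether large steps can close this gap, and the related gap to ridge regression with a negative penalty.

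For Gaussian data they can. Every linear, rotation-equivariant algorithm on $n$ samples is matched or beaten, on every instance and with no constant factor, by at most $n+1$ full-batch steps. The learning rates decrease, and depend on the data only through the eigenvalues of the train Hessian. Simpler schedules fail. With $K$ distinct learning rates of any size, gradient descent can have constant risk while SGD and negative ridge have risk $O(K/n)$. With any schedule fixed before seeing the data, it can have constant risk while they have risk $O(n^{-1/2})$. A polynomial gap to SGD remains even with $cn$ distinct learning rates.
\end{abstract}

\section{Introduction}

Does SGD have a statistical advantage that full-batch gradient descent (GD) cannot recover by changing its learning rate? For linear regression, the best evidence so far comes from \citet{wu2026}. They prove that early-stopped GD has risk within a constant factor of ridge regression on every well-specified instance in their class. They also construct an instance where GD has risk $\Omega(n^{-0.2})$ and one-pass SGD has risk $O(\log n/n)$.

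Their analysis takes the ridge penalty to be nonnegative and the learning rate of GD to be at most the inverse of the top curvature. These restrictions matter. The best ridge penalty can be negative, and their hard instance is solved by a single large step, of size equal to the inverse variance of the signal coordinate. Two questions are thus left open:
\begin{enumerate}[(A)]
\item Once large, oscillating steps are allowed, does GD dominate SGD?
\item Does it dominate ridge regression with penalties of either sign?
\end{enumerate}

We approach them through an idea of \citet{nakkiran2020}. On a quadratic train loss, learning rates chosen relative to the empirical curvatures decide which eigendirections keep their error. A large step followed by smaller ones can therefore correct for a mismatch between the train and test landscapes. That note used this to choose between two directions in the plane. We use it to prescribe the error in every direction, and we then find the limits of this control.

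{\bf Our Contribution.}
For Gaussian design, the answer to (A) and (B) is yes if the schedule may adapt to the Hessian spectrum, and $n+1$ decreasing steps suffice. The answer to both is no for a constant learning rate, for schedules with $o(n)$ distinct learning rates, and for schedules of any length chosen in advance. For a constant learning rate the risk ratio can be of order $n$, which is the largest possible at bounded signal-to-noise ratio.

{\bf Organization.}
Section~\ref{sec:main} explains both mechanisms through examples and states the results. Section~\ref{sec:discuss} covers their consequences and scope. The proofs are in Appendix~\ref{sec:formal}.

\subsection{Related Work}

The closest work is \citet{wu2026}. As far as we know, the idea of comparing oscillating GD with negative ridge also originates there. \citet{kim2026} extend the comparisons by showing that principal component regression (PCR) dominates all monotone spectral filters up to constants under Gaussian design. SGD, negative ridge and GD with large steps all lie outside that class. \citet{zou2022} show that multi-pass SGD, sampling with replacement, has the risk of GD with the same steps plus a fluctuation term. This uses the fact that GD is the mean of that algorithm given the data, which is false for one-pass SGD. Beyond least squares, \citet{amir2021} separate SGD from GD on nonsmooth convex problems.

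A high-dimensional block of weak features acts as a ridge penalty, which a negative penalty can cancel \citep{kobak2020,tsigler2023}. Our hard instances use this effect, as does that of \citet{wu2026}. \citet{ranade2026} show in a single-spike model that large-step one-pass SGD approaches the negative-ridge solution. \citet{zhao2026} obtains such anti-shrinkage by adding a negative shift to the GD update. We keep the update unchanged. \citet{beugnot2022} extend Nakkiran's example to kernels, and \citet{sonthalia2024} express GD under an arbitrary schedule as a generalized ridge estimator.

Several of our tools are classical. Averaging an estimator over a symmetry group is a form of Rao--Blackwellization \citep{blackwell1947}. Designing steps through the roots of a polynomial goes back to Richardson's method \citep{young1953}. Lemma~\ref{lem:spread} adapts the eigenvalue-counting argument of \citet{combes2009} for random Schr\"odinger operators, and Lemma~\ref{lem:preset} uses the standard proof of Kolmogorov's inequality for conjugate functions.

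\section{Two Examples}
\label{sec:main}

An \emph{instance} consists of $\Sigma\succ0$, $\bs\in\R^d$ and $\sigma>0$. The rows of $X\in\R^{n\times d}$ are i.i.d.\ $N(0,\Sigma)$, and $y=X\bs+\xi$ with independent noise $\xi\sim N(0,\sigma^2I)$. The risk of an estimator is its expected excess test loss,
$$R(\hat\beta):=\E\|\hat\beta-\bs\|_\Sigma^2 ,$$
and $R(\hat\beta\mid X)$ is the same expectation given $X$. One-pass SGD starts at $0$ and runs $\beta_t=\beta_{t-1}-\eta_tx_t(\langle x_t,\beta_{t-1}\rangle-y_t)$ for $t=1,\dots,n$. With $G:=XX^T/n$, ridge with penalty $\lambda\in\R$ returns $\frac1nX^T(G+\lambda I)^{-1}y$.

A \emph{schedule} is a finite sequence of positive learning rates. Its entries and its length may depend on $X$ and on the instance, but not on $y$. It is \emph{$K$-valued} if it has at most $K$ distinct entries, and \emph{preset} if it does not depend on $X$. Started from $0$, GD on the train loss $\frac1{2n}\|X\beta-y\|^2$ returns
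\begin{equation}
\label{eq:gd}
\bgd=\tfrac1nX^Tg(G)y,\qquad g(\gamma):=\frac{1-r(\gamma)}{\gamma},\qquad r(\gamma):=\prod_t(1-\eta_t\gamma).
\end{equation}
The train residual is $r(G)y$. The nonzero eigenvalues of $G$ are those of the train Hessian.

{\bf What a schedule can do.}
Take $n=2$ and run SGD with step $\eta$. The output is $\eta X^Ty-\eta^2x_2\langle x_2,x_1\rangle y_1$. For an orthogonal $2\times2$ matrix $Q$, the dataset $(QX,Qy)$ has the same law as $(X,y)$, so averaging the output over $Q$ can only lower the risk. The average is
$$X^T\Big(\eta I-\frac{\eta^2}{2}\big(G-\tfrac12(\tr G)I\big)\Big)y .$$
Like GD, it acts on each eigendirection of $G$ separately. It also subtracts the mean curvature, much as a negative penalty would.

To reproduce such an estimator, GD must leave a prescribed residual in each eigendirection. It can do so by annealing. One very large step inflates all the residuals. Then, for each eigenvalue $\gamma_j$, a step close to $1/\gamma_j$ removes all but the desired amount of the $j$th residual.

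{\bf What a simple schedule cannot do.}
Now put the signal on $k$ coordinates with variances in $[1,2]$, and add very many useless coordinates with total variance $n\tau$. Informally, a direction with curvature $s$ in the test loss then has curvature $\tau+s$ in the train loss. GD misses the following fraction of the signal in that direction:
\begin{equation}
\label{eq:p}
1-s\,g(\tau+s)=\frac{\tau}{\tau+s}\big(1-p(s)\big),\qquad p(s):=-\frac s\tau\,r(\tau+s).
\end{equation}
So GD needs $p\approx1$ at most of the $k$ signal curvatures. But $p$ has only real roots, which makes $\log|p|$ strongly concave between them. Whatever its degree, $p$ is close to $1$ only on a set of small measure, with at most two components between consecutive roots. With few distinct roots, this set has too few components to cover the curvatures. With a preset schedule, it misses them because they are random.

The table summarizes the outcome, and the two claims make it precise.
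\begin{center}
\begin{tabular}{llll}\toprule
Schedules & Instance & Risk of GD & Risk of SGD\\\midrule
$K$-valued, $K\le cn$ & some & $\Omega(1)$ & $O(K/n)$\\
Preset & some & $\Omega(1)$ & $O(n^{-1/2})$\\
$cn$-valued & some & $\Omega(n^{-3/4})$ & $O(n^{-7/8}\log n)$\\
$n+1$ steps, adapted to the spectrum & every & \multicolumn{2}{l}{GD is at least as good}\\\bottomrule
\end{tabular}
\end{center}

Call an algorithm \emph{linear and equivariant} if, for each value of its random seed, it returns $M(X)y$ for a measurable $M$ with $M(XO)=O^TM(X)$ for all orthogonal $O$. This includes SGD from $0$ with any fixed learning rates, batch sizes, number of epochs, momentum, weight decay and averaging, and any data-independent sampling order. It also includes PCR and ridge with either sign of penalty.

\begin{claim}
\label{claim:up}
Fix $n$, $d$ and a linear and equivariant algorithm $\hat\beta$. There is a rule that maps the eigenvalues of $G$ to a decreasing schedule of at most $\min(n,d)+1$ steps, such that on every instance
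$$R(\bgd)\le R(\hat\beta).$$
The rule does not depend on the instance. If $n\ge2$ and $\hat\beta$ is one-pass SGD with fixed positive steps, the inequality is strict on every instance.
\end{claim}

\begin{claim}
\label{claim:low}
There are absolute constants $c,C>0$ such that the following holds for all large $n$. Every instance below has $\sigma=1$ and $1\le\|\bs\|_\Sigma^2\le2$.
\begin{enumerate}
\item For each $1\le K\le cn$ there is an instance on which, with probability at least $0.9$, all $K$-valued schedules have $R(\bgd\mid X)\ge c$. On this instance one-pass SGD, with suitable fixed steps, has risk at most $CK/n$. Ridge with a fixed negative penalty has conditional risk at most $CK/n$ with probability $1-o(1)$.
\item There is an instance on which each preset schedule has $R(\bgd\mid X)\ge c$ with probability at least $0.9$, while SGD and negative ridge achieve $C/\sqrt n$ in the same senses.
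\item There is an instance on which, with probability at least $0.9$, all $cn$-valued schedules have $R(\bgd\mid X)\ge cn^{-3/4}$. On this instance one-pass SGD with a constant step $\eta\le1/(4\tr\Sigma)$ has risk at most $Cn^{-7/8}\log n$.
\end{enumerate}
\end{claim}

\section{Discussion}
\label{sec:discuss}

{\bf Consequences.}
\begin{itemize}
\item GD needs $\Theta(n)$ distinct learning rates to dominate SGD, or negative ridge, over all Gaussian instances. The answer is the same whether or not dominance allows a constant factor.
\item For constant $K$, the ratio of order $n$ in Claim~\ref{claim:low} is optimal. Let $S=\|\bs\|_\Sigma^2$ and $\sigma=1$. The $\Sigma$-orthogonal projection of a linear estimator onto $\bs$ has the form $\langle a,y\rangle\bs$. Minimizing over $a$ shows that the risk is at least $S\,\E(1+\|X\bs\|^2)^{-1}\ge S/(1+nS)$. The empty schedule has risk $S$.
\item The separations do not rely on giving SGD large steps. If SGD must use a constant step at most $1/(4\tr\Sigma)$, the cap used by \citet{wu2026}, its comparisons with GD in Parts 1 and 2 lose only logarithmic factors (see the end of Appendix~\ref{sec:formal}). For constant-step GD the ratio is then $\Omega(n/\log^3n)$ at every learning rate. The previous bound was $\Omega(n^{0.8}/\log n)$, for small learning rates only.
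\end{itemize}

{\bf Limitations.}
Claim~\ref{claim:up} concerns statistical power in exact arithmetic. Its schedule is finely tuned and numerically fragile, and we do not propose it as a training method. The comparison with SGD uses the rotation invariance of Gaussian samples, and we do not know whether it extends to other designs up to constants. The comparison with negative ridge or PCR needs only Lemma~\ref{lem:realize}, and so holds for any design. Claim~\ref{claim:low} allows oracle tuning, but it does not cover momentum, or learning rates and stopping times computed from the labels. We do not claim that the exponents in its Parts 2 and 3 are optimal.

\appendix
\section{Formal Statements}
\label{sec:formal}

Claim~\ref{claim:up} uses only Lemma~\ref{lem:realize}. The remaining notation and lemmas serve Claim~\ref{claim:low}, for which $n$ is assumed to exceed an absolute constant.

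\subsection{Notation and Preliminaries}

We write $|S|$ for Lebesgue measure and $\one_S(A)$ for the spectral projector of a symmetric matrix $A$ onto a Borel set $S$. We use three standard facts. In the first two, $\theta$ is a unit vector.
\begin{enumerate}[(F1)]
\item \emph{Spectral averaging} \citep[Chapter 11]{simon2005}: $\int_\R\theta^T\one_S(A+\omega\theta\theta^T)\theta\,d\omega=|S|$.
\item Adding $\omega\theta\theta^T$ to $A$ changes the number of eigenvalues in any interval by at most $1$, by interlacing. For $\operatorname{Im}z>0$, it changes $\tr(A-z)^{-1}$ by at most $1/\operatorname{Im}z$ \citep{silverstein1995}.
\item For $k\le n$, the singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$ \citep{davidson2001}.
\end{enumerate}

All our hard instances come from one family. Let $1\le k\le n/4$, $0\le m\le n/4$, $0<\tau\le1$ and $\lambda_i,\lambda_i'\in[1,2]$. Put $\eps:=1/(10\sqrt n)$, $D:=n^5$, $\sigma:=1$ and
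$$\Sigma=\diag(\lambda_1,\dots,\lambda_k)\oplus\eps\diag(\lambda_1',\dots,\lambda_m')\oplus\frac{n\tau}{D}I_D,\qquad \bs=(b,0,0),\quad b:=k^{-1/2}(1,\dots,1).$$
The middle block is needed only for Part 3. Write the design as $X=[\sqrt n\,W,\ \sqrt{n\eps}\,W',\ X_3]$. Then
$$G=H+\eps H'+\tau I+E,\qquad H:=WW^T,\quad H':=W'W'^T,\quad E:=X_3X_3^T/n-\tau I .$$
The $i$th column of $W$ is $\sqrt{\omega_i}\,\theta_i$ with $\omega_i=\lambda_i\rho_i$. Here $\rho_i\sim\chi_n^2/n$, $\theta_i$ is uniform on the sphere, and all of these are independent. Put $H_i:=H-\omega_i\theta_i\theta_i^T$ and $v:=Wb$, so that $y=\sqrt n\,v+\xi$.

Let $\cE$ be the event that $\|H\|\le8$, $\|H'\|\le8$ and $\|E\|\le1/n$. Since $\E\|E\|_F^2=\tau^2n(n+1)/D$, Markov's inequality and (F3) give $\Pr[\cE]=1-o(1)$, uniformly over the family. On $\cE$ we have $\|\eps H'+E\|\le n^{-1/2}$, and the spectrum of $G$ lies in $(0,10]$ almost surely. Since $\|v\|^2$ is distributed as $\|\bs\|_\Sigma^2\chi_n^2/n$, we also have $\|v\|^2\ge1/2$ with probability $1-o(1)$.

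Given a symmetric matrix $A$ independent of $W$, define the measures
\begin{equation}
\label{eq:nu}
\nu(S):=v^T\one_S(A+H)v,\qquad \bar\nu(S):=\frac1k\tr\big(H\one_S(A+H)\big)=\frac1k\sum_i\omega_i\theta_i^T\one_S(A+H)\theta_i .
\end{equation}
Unless we say otherwise, $A=\eps H'+E$, so that $A+H=G-\tau I$.

Given $A$ and all the $\omega_i$ and $\theta_i\theta_i^T$, the signs of the $\theta_i$ are independent and uniform, and they do not affect $H$ or $\cE$. The quantity $\nu(S)$ is a positive semidefinite quadratic form in these signs, with trace $\bar\nu(S)$. A form with matrix $B\succeq0$ has second moment at most $(\tr B)^2+2\|B\|_F^2\le3(\tr B)^2$. Hence
\begin{equation}
\label{eq:signs}
\E_{\rm signs}\,\nu(S)=\bar\nu(S),\qquad \E_{\rm signs}\,\nu(S)^2\le3\bar\nu(S)^2 .
\end{equation}
Finally, let $J:=[-1,10]$.

\subsection{Main Lemmas}

The first lemma says that annealing can produce any finite list of residuals.

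\begin{lemma}
\label{lem:realize}
Let $\gamma_1>\dots>\gamma_q>0$ and $r_1,\dots,r_q\in\R$. There are $\eta_0>\eta_1>\dots>\eta_q>0$, depending measurably on these numbers, with $\prod_{t=0}^q(1-\eta_t\gamma_j)=r_j$ for all $j$.
\end{lemma}

\begin{proof}
For $\eta_0>1/\gamma_q$, let $f$ be the polynomial of degree at most $q$ with $f(0)=1$ and $f(\gamma_j)=r_j/(1-\eta_0\gamma_j)$. As $\eta_0\to\infty$, its coefficients converge to those of $\prod_j(1-\gamma/\gamma_j)$, which changes sign at every $\gamma_j$. So for large $\eta_0$, the polynomial $f$ has $q$ distinct positive roots, converging to the $\gamma_j$. Their reciprocals $\eta_1>\dots>\eta_q$ are eventually smaller than $\eta_0$, and $f(\gamma)=\prod_{t\ge1}(1-\eta_t\gamma)$. Take the least integer $\eta_0$ that works.
\end{proof}

The second says that no schedule can do the same along a whole interval.

\begin{lemma}
\label{lem:plateau}
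Let $p$ be a nonconstant real polynomial with only real roots, and with at most $K$ distinct roots in $J$. Suppose that $L\ge|J|$ and that some root is within distance $L$ of every point of $J$. For $0<\delta\le1/2$, the set $\{s\in J:|p(s)-1|\le\delta\}$ is a union of at most $2K+2$ intervals, of total length at most $6L\sqrt\delta$.
\end{lemma}

\begin{proof}
The roots cut $J$ into at most $K+1$ intervals. If $J$ contains a root, let $\ell_I$ be the length of each such interval $I$. Otherwise let $\ell_J=L$. In both cases $\sum_I\ell_I\le L$, and each point of $I$ is within $\ell_I$ of a root. So on $I$ the function $h=\log|p|$ satisfies
$$h''(s)=-\sum_{\text{roots }a}(s-a)^{-2}\le-\ell_I^{-2}.$$
Thus $I$ splits into at most two pieces on which $h$ is monotone. Since $p$ has constant sign on $I$, our set meets each piece in an interval $[s_1,s_2]$, or not at all. As $h'$ does not change sign there,
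$$\frac{(s_2-s_1)^2}{2\ell_I^2}\le|h(s_2)-h(s_1)|\le\log\frac{1+\delta}{1-\delta}\le4\delta .$$
The total length is therefore at most $2\sqrt{8\delta}\sum_I\ell_I\le6L\sqrt\delta$.
\end{proof}

Next we turn Equation~\ref{eq:p} into a risk bound. The polynomial $g$ can be enormous, so the perturbation $\eps H'+E$ cannot simply be ignored. We charge its effect to the variance.

\begin{lemma}
\label{lem:risk}
For any schedule, let $p$ be as in Equation~\ref{eq:p} and let $P:=\{s\in J:|p(s)-1|\le\delta\}$. On $\cE$,
$$R(\bgd\mid X)\ge\frac{\tau^2\delta^2}{900}\big(\|v\|^2-\nu(P)\big).$$
\end{lemma}

\begin{proof}
The first block of $\bgd-\bs$ is $e+n^{-1/2}W^Tg(G)\xi$, where $e:=W^Tg(G)v-b$. The schedule does not depend on $\xi$, and $\lambda_i\ge1$, so
$$R(\bgd\mid X)\ge\|e\|^2+\tfrac1n\|g(G)W\|_F^2 .$$
We also have the identity
$$\big((G-\tau I)g(G)-I\big)v=We+(\eps H'+E)\,g(G)Wb .$$
The right side has norm at most $\sqrt8\|e\|+n^{-1/2}\|g(G)W\|_F\le3R(\bgd\mid X)^{1/2}$. By Equation~\ref{eq:p}, the left side has squared norm
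$$\int\frac{\tau^2}{(\tau+s)^2}\big(1-p(s)\big)^2d\nu(s)\ge\frac{\tau^2\delta^2}{100}\,\nu(J\setminus P).$$
Finally, $\nu(J)=\|v\|^2$ on $\cE$.
\end{proof}

It remains to show that $\nu(P)$ is small. For $K$-valued schedules, $P$ depends on the data but has few components. Let $\cP(\kappa,k)$ be the family of subsets of $J$ that are unions of at most $\kappa k$ intervals of total length at most $\kappa$.

\begin{lemma}
\label{lem:spread}
Let $\alpha>0$, and let $A\succeq-\alpha I$ be a fixed matrix with at most $k$ eigenvalues above $\alpha$. Draw $\lambda_1,\dots,\lambda_k$ independently and uniformly from $[1,2]$. If $\mu$ is either measure in Equation~\ref{eq:nu}, then
$$\E\Big[\one\{\|H\|\le8\}\sup_{P\in\cP(\kappa,k)}\mu(P)\Big]\le4\alpha+42\sqrt\kappa .$$
\end{lemma}

\begin{proof}
Condition on everything except $\lambda_i$. Then $\omega_i$ is uniform on $[\rho_i,2\rho_i]$, and (F1) gives
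\begin{equation}
\label{eq:avg}
\E_{\lambda_i}\big[\omega_i\theta_i^T\one_S(A+H)\theta_i\big]\le2|S| .
\end{equation}
With Equation~\ref{eq:signs}, this yields $\E\mu([-\alpha,\alpha])\le4\alpha$. There is no mass below $-\alpha$.

Divide $(\alpha,\alpha+10]$ into $10k$ cells $I$ of length $1/k$. Let $N(I)$ and $N_i(I)$ count the eigenvalues in $I$ of $A+H$ and of $A+H_i$. By (F2), $N(I)\le N_i(I)+1$ and $\sum_IN_i(I)\le2k$. Since $N_i(I)$ does not depend on $\lambda_i$, Equation~\ref{eq:avg} gives
$$\E\sum_I\bar\nu(I)N(I)\le\frac1k\sum_{i=1}^k\frac2k\,\E\sum_I\big(N_i(I)+1\big)\le24 .$$
When $\|H\|\le8$ we have $\bar\nu(I)\le8N(I)/k$. Using Equation~\ref{eq:signs} again, both measures satisfy
$$\E\Big[\one\{\|H\|\le8\}\sum_I\mu(I)^2\Big]\le\frac{576}{k}.$$
A set $P\in\cP(\kappa,k)$ meets at most $3\kappa k$ cells. By Cauchy--Schwarz,
$$\mu(P)\le\mu([-\alpha,\alpha])+\Big(3\kappa k\sum_I\mu(I)^2\Big)^{1/2}.$$
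The right side does not depend on $P$. Apply Jensen's inequality and $3\cdot576<42^2$.
\end{proof}

For preset schedules, $P$ is deterministic but may have any number of components. Randomizing the instance would not help, because the schedule may depend on the instance. We use the sampling noise instead. Each signal eigenvalue fluctuates on the scale $n^{-1/2}$, so about $\sqrt n$ of them can cover an interval of constant length.

\begin{lemma}
\label{lem:preset}
Let $m=0$, $k=\lceil\sqrt n\rceil$ and $\lambda_i=1+i/k$. There are absolute constants $\kappa_0>0$ and $n_0$ such that $\E[\one_\cE\,\nu(P)]\le0.01$ for all $n\ge n_0$, all $\tau\in(0,1]$ and all deterministic Borel sets $P$ with $|P|\le\kappa_0$.
\end{lemma}

\begin{proof}
It suffices to prove $\E[\one_\cE\,\nu(P)]\to0$ along any sequence of choices $(n,\tau,P)$ with $n\to\infty$ and $|P|\to0$. Define the probability measures $\mu_i(S):=\theta_i^T\one_S(H+E)\theta_i$. On $\cE$ we have $\omega_i\le8$. So by Equation~\ref{eq:signs}, it is enough to prove $\frac1k\sum_i\E\mu_i(P)\to0$.

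Choose $w=w_n\to0$ with $w\sqrt n\to\infty$ and $w\sqrt n\,|P|\to0$. Let $I_i:=[\lambda_i-2w,\lambda_i+2w]$.

{\bf Mass inside $I_i$.}
The density of $\omega_i$ is $O(\sqrt n)$, so (F1) gives $\E\mu_i(P\cap I_i)\le O(\sqrt n)\,|P\cap I_i|$. Each point lies in at most $5wk$ of the $I_i$. Therefore
$$\frac1k\sum_i\E\mu_i(P\cap I_i)=O(w\sqrt n\,|P|)\to0 .$$

{\bf Mass outside $I_i$.}
Draw $x$ uniformly from $(1,2]$, independently of the data. Let $i$ be the index with $\lambda_i-1/k<x\le\lambda_i$, which is uniform on $\{1,\dots,k\}$. Put $z:=x+\ii w$ and $\Phi(B):=B(B-z)^{-1}=I+z(B-z)^{-1}$. The notation $O_P$ refers to the joint law of $x$ and the data.

On $\cE$, the function $f(z):=\tr\Phi(H)/k$ is the Stieltjes transform of a positive measure of mass at most $8$. Hence $F:=\sqrt{-\ii f}$ is analytic and bounded on $\{\operatorname{Im}z\ge w\}$, and $|F|\le\sqrt2\operatorname{Re}F$. Apply the Poisson formula to $\operatorname{Re}F$ at the point $z_0=3/2+\ii(w+1)$, where $|F(z_0)|\le\sqrt8$. This gives
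$$\int_1^2|f(x+\ii w)|^{1/2}dx\le\sqrt2\cdot\frac{5\pi}{4}\operatorname{Re}F(z_0)\le5\pi .$$
So $\tr\Phi(H)=O_P(\sqrt n)$. By (F2) and $1/w\le\sqrt n$, also $\tr\Phi(H_i)=O_P(\sqrt n)$. On $\cE$ the eigenvalues $s_j$ of $H_i$ lie in $[0,8]$, so
$$\|\Phi(H_i)\|_F^2=\sum_j\frac{s_j^2}{|s_j-z|^2}\le\frac8w\operatorname{Im}\tr\Phi(H_i)=O_P(n).$$

Given $x$ and $H_i$, the vector $\theta_i$ is uniform on the sphere. Thus $\zeta:=\theta_i^T\Phi(H_i)\theta_i$ has conditional mean $\tr\Phi(H_i)/n$ and conditional variance at most $2\|\Phi(H_i)\|_F^2/n^2$. It follows that $\zeta=O_P(n^{-1/2})$. We also have $\omega_i-x=O_P(n^{-1/2})$. Since $\theta_i^T(H_i-z)^{-1}\theta_i=(\zeta-1)/z$, the Sherman--Morrison formula gives
$$w\,\theta_i^T(H-z)^{-1}\theta_i=\frac{w}{\omega_i-z/(1-\zeta)}=\frac{w}{-\ii w+O_P(n^{-1/2})}\to\ii$$
in probability. Replacing $H$ by $H+E$ changes the left side by at most $\|E\|/w$, which tends to $0$ on $\cE$. Taking imaginary parts,
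$$\int\frac{w^2}{(s-x)^2+w^2}\,d\mu_i(s)\to1\quad\text{in probability}.$$
The integrand is at most $1$ everywhere, and at most $1/2$ outside $I_i$ because $1/k\le w$. So $\mu_i(\R\setminus I_i)\to0$ in probability, and hence in mean. As $i$ is uniform, $\frac1k\sum_i\E\mu_i(\R\setminus I_i)\to0$.
\end{proof}

The last lemma bounds the risk of the competitors.

\begin{lemma}
\label{lem:competitors}
The following bounds hold on the family above, with absolute implied constants.
\begin{enumerate}
\item If $m=0$, one-pass SGD with $\eta_t=2/(t+32k)$ has risk $O(k/n)$.
\item If $16k\log n\le n$, one-pass SGD with $\eta_t=\log n/n$ has risk $O((k+\log n)\log n/n)$.
\item If $m=0$ and $\tau=1$, ridge with $\lambda=-1+2/n$ has conditional risk $O(k/n)$ with probability $1-o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf SGD.}
Let $a_{t,j}:=\Sigma_{jj}\E(\beta_{t,j}-\bs_j)^2$ and $R_t:=\sum_ja_{t,j}$. The Gaussian fourth-moment formula gives
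$$a_{t,j}=(1-2\eta_t\Sigma_{jj}+2\eta_t^2\Sigma_{jj}^2)\,a_{t-1,j}+\eta_t^2\Sigma_{jj}^2(1+R_{t-1}).$$
Split $R_t=h_t+e_t$ into the coordinates $j\le k$ and the rest, so that $h_0\le2$ and $e_0=0$. The sum $V:=\sum_{j>k}\Sigma_{jj}^2$ is at most $1$, and at most $n^{-3}$ when $m=0$. If $\eta_t\le1/4$ and $R_{t-1}\le3$, then
$$h_t\le(1-\eta_t)h_{t-1}+16k\eta_t^2,\qquad e_t\le e_{t-1}+4V\eta_t^2 .$$
The bounds below give $h_t\le2$ and $e_t\le1$, so the condition $R_t\le3$ propagates by induction.

In Part 1, write $u=t+32k$. Then $h_t\le64k/u$, because
$$\Big(1-\frac2u\Big)\frac{64k}{u-1}+\frac{64k}{u^2}\le\frac{64k(u-1)}{u^2}+\frac{64k}{u^2}=\frac{64k}{u}.$$
Moreover $e_t\le4V\sum_s\eta_s^2\le n^{-3}$. In Part 2 we get $h_t\le2(1-\eta)^t+16k\eta\,(1-(1-\eta)^t)$ and $e_t\le4\log^2n/n$, while $(1-\eta)^n\le1/n$.

{\bf Negative ridge.}
By (F3), with probability $1-o(1)$ the event $\cE$ holds and $W^TW\succeq I/16$. Then $G+\lambda I=H+N$ with $I/n\preceq N\preceq3I/n$, and $B:=W^TN^{-1}W\succeq(n/48)I$. The first block of the estimator is
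$$n^{-1/2}W^T(WW^T+N)^{-1}y=(I+B)^{-1}\big(Bb+n^{-1/2}W^TN^{-1}\xi\big).$$
Its bias has norm at most $48/n$. Since $N^{-2}\preceq nN^{-1}$, its total variance is at most $\tr(B(I+B)^{-2})\le48k/n$. The weights $\lambda_i$ cost at most a factor of $2$. With $a:=(H+N)^{-1}y$, the last block contributes $a^T(I+E)a/D\le2n^2\|y\|^2/D$ to the loss. This has conditional mean at most $18/n^2$, because $\E[\|y\|^2\mid X]\le9n$.
\end{proof}

\subsection{Proof of Claim~\ref{claim:up}}

\begin{proof}
{\bf Averaging.}
Let $Q$ be an independent Haar-distributed $n\times n$ orthogonal matrix. Define $\bar M(X):=\E[M(QX)Q]$, averaging over $Q$ and the seed. Set $\bar M(X):=0$ where this integral does not converge absolutely. That exceptional set is invariant under left and right rotations of $X$. By equivariance and the invariance of Haar measure, for all orthogonal $U$ and $V$,
\begin{equation}
\label{eq:equiv}
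\bar M(UXV^T)=V\bar M(X)U^T .
\end{equation}

Fix an instance. We may assume $R(\hat\beta)<\infty$. Since $R(\hat\beta)\ge\sigma^2\E\|\Sigma^{1/2}M(X)\|_F^2$ and $QX$ has the law of $X$, the exceptional set is null. The pair $(QX,Qy)$ has the law of $(X,y)$, so $\tilde\beta:=M(QX)Qy$ has the law of $\hat\beta$. Its conditional mean given $(X,y)$ is $\bar\beta:=\bar M(X)y$. Hence
\begin{equation}
\label{eq:rb}
R(\hat\beta)=R(\bar\beta)+\E\|\tilde\beta-\bar\beta\|_\Sigma^2 .
\end{equation}

{\bf Annealing.}
Let $X=U\Delta V^T$ be a singular value decomposition, with $\Delta\in\R^{n\times d}$ and decreasing diagonal. Almost surely the $q=\min(n,d)$ singular values are positive and distinct. Negating both row $j$ and column $j$ of $\Delta$, whichever of them exist, leaves $\Delta$ unchanged. By Equation~\ref{eq:equiv}, the same operation leaves $\bar M(\Delta)$ unchanged. This holds for every $j$, so $\bar M(\Delta)$ is diagonal. Writing $u_j$ and $v_j$ for the columns of $U$ and $V$,
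$$\bar\beta=\sum_{j\le q}\bar M(\Delta)_{jj}\langle u_j,y\rangle v_j .$$
With $\gamma_j:=\Delta_{jj}^2/n$, Equation~\ref{eq:gd} reads
$$\bgd=\sum_{j\le q}\frac{1-r(\gamma_j)}{\Delta_{jj}}\langle u_j,y\rangle v_j .$$
Apply Lemma~\ref{lem:realize} with $r_j:=1-\Delta_{jj}\bar M(\Delta)_{jj}$. These targets depend only on the algorithm and on $\gamma_1,\dots,\gamma_q$. The resulting schedule gives $\bgd=\bar\beta$, and Equation~\ref{eq:rb} proves the inequality.

{\bf Strictness.}
One-pass SGD has finite risk, since its $M$ is a polynomial in $X$. Suppose the last term of Equation~\ref{eq:rb} vanishes. As $\sigma>0$, this forces $M(QX)=\bar M(X)Q^T=\bar M(QX)$ almost surely. Then $XM(X)$ is symmetric for almost every $X$, and hence for every $X$. Take all rows of $X$ equal to $ae_1^T$. The entries $(n-1,n)$ and $(n,n-1)$ of $XM(X)$ are $\eta_na^2$ and $\eta_{n-1}a^2(1-\eta_na^2)$. These are different polynomials in $a$, a contradiction.
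\end{proof}

\subsection{Proof of Claim~\ref{claim:low}}

\begin{proof}
Fix an absolute $\kappa\in(0,\kappa_0]$ with $42\sqrt\kappa\le0.005$, and put $\delta:=(\kappa/66)^2$. The polynomial $p$ of Equation~\ref{eq:p} has only real roots, one of which is $0$. By Lemma~\ref{lem:plateau} with $L=11$, the set $P$ of Lemma~\ref{lem:risk} always has $|P|\le\kappa$. If $r$ has at most $K$ distinct roots in $(0,11]$, then $P$ has at most $2K+4$ components. Consequently, when $\kappa k\ge6$,
\begin{equation}
\label{eq:few}
r\text{ has at most }\kappa k/6\text{ distinct roots in }(0,11]\quad\Longrightarrow\quad P\in\cP(\kappa,k).
\end{equation}

{\bf Part 1.}
Take $m=0$, $\tau=1$ and $k=\lceil6K/\kappa\rceil$. For small $c$ we have $k\le n/4$. Draw the $\lambda_i$ uniformly from $[1,2]$. Let $\cE_1$ be the event that $\cE$ holds, $\|v\|^2\ge1/2$, and $\nu(S)\le1/4$ for all $S\in\cP(\kappa,k)$.

Condition on $A=\eps H'+E$, which on $\cE$ satisfies the hypothesis of Lemma~\ref{lem:spread} with $\alpha=n^{-1/2}$. The bound of that lemma is at most $0.01$, so Markov's inequality gives $\Pr[\cE_1]\ge0.96-o(1)$. Fix values of the $\lambda_i$ for which the conditional probability of $\cE_1$ is at least $0.9$. On $\cE_1$, Equation~\ref{eq:few} and Lemma~\ref{lem:risk} show that every $K$-valued schedule has
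\begin{equation}
\label{eq:const}
R(\bgd\mid X)\ge\tau^2\delta^2/3600 .
\end{equation}
The upper bounds are Parts 1 and 3 of Lemma~\ref{lem:competitors}.

{\bf Part 2.}
Take the instance of Lemma~\ref{lem:preset} with $\tau=1$. For a preset schedule, $P$ is deterministic and $|P|\le\kappa_0$. By that lemma and Markov's inequality, with probability at least $0.96-o(1)$ the event $\cE$ holds, $\|v\|^2\ge1/2$ and $\nu(P)\le1/4$. Lemma~\ref{lem:risk} then gives Equation~\ref{eq:const}. The upper bounds follow from Lemma~\ref{lem:competitors} with $k=\lceil\sqrt n\rceil$.

{\bf Part 3.}
Here the schedule has enough roots to fit the signal. We show that using them makes it fit noise in the middle block. Take
$$k=\lceil n^{1/8}\rceil,\qquad m=\lfloor n/4\rfloor,\qquad\tau=n^{-3/8},\qquad\text{so that}\quad\tau/\eps=10n^{1/8}.$$
Draw all $\lambda_i$ and $\lambda_i'$ uniformly from $[1,2]$, and define
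$$\nu'(S):=\frac1m\tr\Big(H'\one_S\big((G-\tau I)/\eps\big)\Big).$$
This is the measure $\bar\nu$ of Equation~\ref{eq:nu}, with $(H',m)$ in place of $(H,k)$ and with $A=(H+E)/\eps$. On $\cE$, this $A$ satisfies the hypothesis of Lemma~\ref{lem:spread} with $\alpha=10/\sqrt n$, because $H\succeq0$ has rank $k\le m$.

The total mass $\tr H'/m$ is at least $3/4$ with probability $1-o(1)$. On $\cE$ we have $-I\preceq H'+E/\eps\preceq9I$. So at most $k$ eigenvalues of $(G-\tau I)/\eps$ lie outside $J$, and they carry mass at most $8k/m\le1/4$. Applying Lemma~\ref{lem:spread} to both blocks, with probability at least $0.92-o(1)$,
$$\cE_1\text{ holds},\qquad\nu'(J)\ge1/2,\qquad\nu'(S)\le1/4\ \text{ for all }S\in\cP(\kappa,m).$$
Fix the $\lambda_i$ and $\lambda_i'$ so that this event has conditional probability at least $0.9$, and work on it.

The label noise contributes at least $\frac{\eps^2}{n}\tr(H'g(G)^2)$ to the risk through the middle block. For $u\in J$ we have $\tau+\eps u\in[\tau/2,2\tau]$. Therefore
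\begin{equation}
\label{eq:var}
R(\bgd\mid X)\ge\frac{m\eps^2}{4n\tau^2}\int_J\big(1-r(\tau+\eps u)\big)^2d\nu'(u),\qquad\text{where}\quad\frac{m\eps^2}{4n\tau^2}=\Omega(n^{-1/4}).
\end{equation}
Every $cn$-valued schedule falls under at least one of three cases.
\begin{enumerate}
\item \emph{The polynomial $r$ has at most $\kappa k/6$ distinct roots in $(0,11]$.} As in Part 1, Equation~\ref{eq:const} holds, and $\tau^2=n^{-3/4}$.

\item \emph{It has more than $\kappa k/6$ such roots, and none in $(0,2\tau]$.} For $\gamma\in[\tau/2,2\tau]$, every factor $1-\eta_t\gamma$ lies in $(0,1)$, and more than $\kappa k/6$ of them are at most $1-\tau/22$. Hence $1-r(\gamma)\ge1-e^{-\kappa k\tau/132}=\Omega(n^{-1/4})$. The integral in Equation~\ref{eq:var} is $\Omega(n^{-1/2})$.

\item \emph{It has a root in $(0,2\tau]$.} Then $u\mapsto r(\tau+\eps u)$ has a root of modulus at most $10n^{1/8}$. Apply Lemma~\ref{lem:plateau} to this polynomial, with $L=11n^{1/8}$ and tolerance $\delta n^{-1/4}$. The set
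$$P':=\{u\in J:|r(\tau+\eps u)-1|\le\delta n^{-1/4}\}$$
has length at most $66\sqrt\delta=\kappa$. For small $c$, it has at most $2cn+2\le\kappa m$ components. So $\nu'(J\setminus P')\ge1/4$, and the integral in Equation~\ref{eq:var} is at least $\delta^2n^{-1/2}/4$.
\end{enumerate}
In each case $R(\bgd\mid X)=\Omega(n^{-3/4})$. By Part 2 of Lemma~\ref{lem:competitors}, SGD with $\eta=\log n/n$ has risk $O(n^{-7/8}\log n)$. This step is below $1/(4\tr\Sigma)$, because $\tr\Sigma=O(n^{5/8})$.
\end{proof}

We finish with the variant mentioned in Section~\ref{sec:discuss}. The proofs of Equation~\ref{eq:const} in Parts 1 and 2 work for every $\tau\in(0,1]$. Take $\tau=1/(8\log n)$, and in Part 1 restrict $K$ so that $k\le n/(16\log n)$. Then GD has risk $\Omega(1/\log^2n)$. Since $\tr\Sigma\le n/(4\log n)$, the step $\log n/n$ is at most $1/(4\tr\Sigma)$. By Lemma~\ref{lem:competitors}, SGD with this step has risk $O(k\log n/n)$; the $\log^2n/n$ term of that lemma drops out because $V\le n^{-3}$ when $m=0$.

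\end{document}
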